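\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Exact Thresholds for the Value of Misinformation\\ When Followers Do Not Adapt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang, Keblis, Li, Iakovou and White study a leader who can change the error rates $\epsilon_1,\epsilon_2$ of the channels between two followers. In their benchmark case all policies have zero memory, the followers share a reward equal or opposite to the leader's, and they keep the policies that are optimal under accurate communication. To first order, distortion cannot help such followers. We determine exactly how far this conclusion extends. Let $p=(1-\epsilon_1)(1-\epsilon_2)$. With $n$ states and discount factor $\beta$, an increase of error rates within $(0,1)$ helps the followers in no benchmark game if and only if it lowers neither of the two numbers
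\[
\frac{\epsilon_i}{1-\epsilon_i}\cdot\frac{p^{\,n}}{(1-\beta p)^{n-1}},\qquad i=1,2 .
\]
Such an increase exists exactly when $\epsilon_1+\epsilon_2<(1-\beta p)/(n-\beta p)$, and it must involve both channels. The criterion follows from a formula for the worst-case ratio of the followers' losses under two general communication matrices. We also determine how the threshold changes with deterministic dynamics and with errors of comparable cost, and we bound it for followers with finite memory.
\end{abstract}

\section{Introduction}
A commander who can corrupt the messages between two enemy units expects that corrupting more of them will do more harm. A commander who improves the radios of two friendly units expects them to perform better. In a dynamic engagement, however, a wrong message has two effects. It causes a poor decision now, and it changes the situations that arise later. If it diverts the units from situations where mistakes are expensive, the second effect can outweigh the first.

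Chang, Keblis, Li, Iakovou and White (2019), hereafter CKLIW, model this problem as a stochastic game with a leader and two followers. They show that the commander's expectation can fail when rewards are misaligned or policies are suboptimal. Their Proposition~2 gives a benchmark in which it is correct to first order: the game is zero-sum or totally cooperative, the leader has zero memory, and the followers use zero-memory policies that are optimal under accurate communication. We call such games \emph{nominal}. The proposition applies to sufficiently small error rates and does not say how small.

In this paper, we find all changes of error rates that have the expected effect in every nominal game with $n$ states and discount factor $\beta$. The guarantee ends when the total error rate reaches about $(1-\beta)/n$. It ends there because of one explicit family of games, which we prove to be the worst case.

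\medskip\noindent\textbf{Related Literature.} The closest work is CKLIW and its single-agent predecessor, Ortiz et al.\ (2013). Both expand the value of a fixed policy in powers of the error rate and examine the first coefficient. A decision maker who re-optimizes is never helped by garbling (Blackwell 1953, White and Harrington 1980), but that argument does not cover fixed policies. Additive perturbation bounds, such as those of Kakade and Langford (2002) and the optimal simulation lemma of Lobel and Parr (2024), control the size of a change in value. They determine its sign only when a first-order term is known to be large. Anderson and Mont\'ufar (2026) describe the values of all zero-memory policies for one observation matrix.

Our method is closer to the relative perturbation theory of Markov chains (O'Cinneide 1993, Solan 2003) and to the bound of Owen and Horowitz (2023) on logarithmic sensitivity by a count of states. Applied here, those bounds charge each state for the full relative increase in the error rate, which cancels the gain from more frequent errors. Thiede et al.\ (2015) give sharp entrywise sensitivities in terms of the hitting probabilities of a given chain. From this literature we borrow the use of hitting probabilities and the idea of accounting state by state; see also the line theorem of Dadashi et al.\ (2019). Our extremal games resemble the kinetic proofreading chain of McKeithan (1995). To our knowledge, the exact worst-case ratio, the criterion and the thresholds below are new.

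\medskip
Our contributions are the following.
\begin{enumerate}[(i)]
\item For two general communication matrices, we compute the smallest possible ratio of the followers' losses over all nominal games on a given state space (Theorem~\ref{ratio}).
\item For independent channels, we give a necessary and sufficient test for a change of error rates to have the expected effect in all these games. We also find the exact surface beyond which no increase passes the test (Theorem~\ref{order}, Corollary~\ref{threshold}).
\item We examine three variations (Theorems~\ref{determ}--\ref{memory}). With deterministic dynamics and $n\ge3$, the threshold has order $\min\{1/n,\sqrt{(1-\beta)/n}\}$. If the costs of all errors are positive and within a factor $\Gamma$ of one another, the largest square on which two-channel monotonicity is guaranteed has side exactly $(1-\beta)/(\Gamma-\beta)$. For followers with memory $\tau$, monotonicity can fail at error rates of order $2^{-\tau}$ in one fixed game.
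\item When a lone error on one channel is at least as costly as on the other in every state, we find exactly when investing in that channel alone is guaranteed to have the expected effect (Corollary~\ref{dominant}).
\end{enumerate}

Section~\ref{setup} describes the game and Section~\ref{value} states the main results. Section~\ref{discussion} discusses investment and the limits of the analysis, and Section~\ref{conclusion} concludes. All proofs are in Appendix~A.

\section{The Game Setup}\label{setup}
\subsection{Model Assumptions}
All sets are finite and $0<\beta<1$. A game, together with the agents' policies, is \emph{nominal} if it satisfies the hypotheses of Proposition~2 of CKLIW:
\begin{enumerate}[(i)]
\item The leader follows a given zero-memory policy. We absorb it into the rewards and transition probabilities.
\item The followers share a reward $r^F$. The leader's reward is $-r^F$ (adversaries) or $r^F$ (allies).
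\item The followers use zero-memory policies that are optimal in every state when messages are accurate. They keep these policies when the quality of communication changes.
\end{enumerate}
Assumption (iii) describes followers who are unaware of the distortion or do not re-plan. Theorem~\ref{memory} allows them memory.

\subsection{Model Formulation}
In CKLIW the state is $s=(s^L_1,s^L_2,s^F)\in S$. Follower $i$ sees $s^L_i$ and $s^F$, and receives a message $z_i$ about $s^L_{3-i}$. The accurate message profile is $z^*(s)=(s^L_2,s^L_1)$.

We allow any number $d\ge1$ of channels, so that other communication networks are covered. Channel $i$ delivers a symbol from an alphabet $Z_i$, with $|Z_i|\ge2$, to one of the followers. Let $Z=\prod_iZ_i$, let $z^*(s)\in Z$ be the accurate profile in state $s$, and let $n=|S|\ge2$. The model of CKLIW has $d=2$, and a single agent who observes the state with noise has $d=1$. Unless stated otherwise, $S$, $\beta$ and this information structure are fixed. The phrase ``every nominal game'' then ranges over action sets, rewards, transition probabilities and policies.

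At each epoch a profile $z$ is drawn from the communication matrix $Q(z|s)$, and the followers' policies produce a joint action $\delta(s,z)$. Let
\[
v^*(s)=\max_a\Big\{r^F(s,a)+\beta\sum_{s'}P(s'|s,a)v^*(s')\Big\}.
\]
Assumption (iii) says that $\delta(s,z^*(s))$ attains the maximum. Define $P_z(s,s')=P(s'|s,\delta(s,z))$ and the \emph{cost}
\[
c(s,z)=v^*(s)-r^F(s,\delta(s,z))-\beta(P_zv^*)(s).
\]
Thus $c\ge0$ and $c(s,z^*(s))=0$.

Let $v^F_Q$ be the followers' expected discounted reward, and call $D_Q=v^*-v^F_Q$ the \emph{damage}. The leader's value is $D_Q-v^*$ against adversaries and $v^*-D_Q$ with allies. In both cases the intuitive claim is that more distortion means more damage. A change from $Q$ to $Q'$ is \emph{safe} if $D_{Q'}\ge D_Q$, in every state of every nominal game.

\begin{lemma}\label{real}
Let $P_Q(s,\cdot)=\sum_zQ(z|s)P_z(s,\cdot)$ and $C_Q(s)=\sum_zQ(z|s)c(s,z)$. Then
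\begin{equation}\label{eqD}
D_Q=(I-\beta P_Q)^{-1}C_Q .
\end{equation}
Conversely, any stochastic matrices $P_z$ and any $c\ge0$ with $c(s,z^*(s))=0$ come from a nominal game on $S$ with joint action set $Z$.
\end{lemma}
Equation \eqref{eqD} is the standard performance difference identity (Kakade and Langford 2002).

For \emph{independent channels}, channel $i$ errs with probability $\epsilon_i$. A wrong symbol is then drawn from a distribution that may depend on the true symbol but not on $\epsilon$. We write $D_\epsilon$ for the damage, and take $\epsilon\in(0,1)^d$ unless stated otherwise. Put
\[
p=\prod_i(1-\epsilon_i),\qquad o_i=\frac{\epsilon_i}{1-\epsilon_i},\qquad |\epsilon|=\sum_i\epsilon_i .
\]
The \emph{pattern} $e\in\{0,1\}^d$ records which channels err, and has probability $w_e=p\prod_io_i^{e_i}$. Let $P_e$ and $c(s,e)$ be the averages of $P_z$ and $c(s,z)$ given the state and the pattern. They do not depend on $\epsilon$. Primes denote quantities evaluated at $\epsilon'$.

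A \emph{balanced path} is a curve $\epsilon(t)$, $t\in\mathbb R$, on which $o_i(t)=\exp(t)\,o_i(0)$ for all $i$. The diagonal $\epsilon_1=\dots=\epsilon_d$ is one example. The \emph{threshold} of a class of games on a balanced path is the supremum of $|\epsilon(t)|$ over those $t$ for which the damage of every game in the class is nondecreasing on $(-\infty,t]$.

\section{Value of Distorted Information}\label{value}
We first compare two general communication matrices. We then specialize to independent channels, and finally vary the class of games.

\subsection{The Worst-Case Ratio of Damages}
Let $Q$ and $Q'$ be communication matrices, with $Q(z^*(s)|s)<1$ for all $s$. Define
\[
\lambda_s=\min_{z\ne z^*(s)}\frac{Q'(z|s)}{Q(z|s)},\qquad
\mu_s=\min_{z}\frac{Q'(z|s)}{Q(z|s)},\qquad
\nu_s=\min_{B\subseteq Z}\frac{1-\beta Q(B|s)}{1-\beta Q'(B|s)},
\]
where the first two minima are over profiles with $Q(z|s)>0$. Note that $\mu_s,\nu_s\le1$. These are the worst factors by which the change can multiply the expected cost at $s$, the probability of a given move from $s$, and the discounted length of a stay at $s$.

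\begin{theorem}\label{ratio}
In every nominal game, $D_{Q'}\ge\rho(Q,Q')\,D_Q$, where
\[
\rho(Q,Q')=\min_{j,m\in S,\ j\ne m}\ \lambda_j\prod_{s\ne j}\mu_s\prod_{s\ne m}\nu_s .
\]
No larger constant has this property. In particular, the change from $Q$ to $Q'$ is safe if and only if $\rho(Q,Q')\ge1$.
\end{theorem}

The proof treats the cost at each state $j$ separately and replaces the rows of $Q$ one at a time. A typical row loses the factor $\mu_s\nu_s$. Row $j$ loses only $\nu_j$, and the state $m$ from which $j$ is hardest to reach loses only $\mu_m$. The matching games are \emph{ladders}. In a ladder the followers climb slowly from $m$ through every state to $j$, certain messages send them back to $m$, and errors are costly only at $j$.

One consequence is that distortion aimed at only some states is never safe. If $Q'\ne Q$ but the two agree in row $j$, then $\lambda_j=1$ and $\mu_s<1$ for some $s\ne j$.

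\subsection{The Exact Range of the Intuition}
For independent channels, define
\[
\Phi_i(\epsilon)=\frac{\epsilon_i}{1-\epsilon_i}\cdot\frac{p^{\,n}}{(1-\beta p)^{n-1}},\qquad i=1,\dots,d .
\]

\begin{theorem}\label{order}
Let $\epsilon,\epsilon'\in(0,1)^d$. The change from $\epsilon$ to $\epsilon'$ is safe if and only if $\epsilon_i'\ge\epsilon_i$ and $\Phi_i(\epsilon')\ge\Phi_i(\epsilon)$ for every $i$.
\end{theorem}

\begin{corollary}\label{threshold}\leavevmode
\begin{enumerate}[(i)]
\item There is a safe change from $\epsilon$ to some $\epsilon'\ne\epsilon$ in $(0,1)^d$ if and only if
\begin{equation}\label{crit}
|\epsilon|<\frac{1-\beta p}{n-\beta p}.
\end{equation}
Every such change strictly raises the error rate of every channel.
\item On each balanced path the two sides of \eqref{crit} are equal at exactly one point. The threshold of the class of all nominal games is the value of $|\epsilon|$ at that point, and it satisfies
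\[
\frac{1-\beta}{n-\beta}<|\epsilon|<\frac{1-\beta}{n-1-\beta}.
\]
\end{enumerate}
\end{corollary}

For one channel, the threshold is the root in $(0,1)$ of $(1-\epsilon)(1-\beta+\beta\epsilon)=(n-1)\epsilon$. None of these results depends on how wrong symbols are chosen.

\begin{example}[\emph{A Ladder}]\label{exladder}
Take the dimensions of the examples in CKLIW: $s^L_1,s^L_2,s^F$ are binary, so $n=8$, and each follower has two actions. Number the states $1,\dots,8$ and start in state~1. Each follower's action is the message he receives. If both actions are correct, the state moves up by one with a small probability $\eta$ (except in state~8) and otherwise stays. If either is wrong, the state returns to~1. The followers lose one unit when, in state~8, only follower~1 is wrong. All other rewards are zero.

As $\eta\to0$, the rescaled damage converges to $\Phi_1$ (Lemma~\ref{ladder}). Let $\beta=0.95$ and $\epsilon_1=\epsilon_2$. Then $\Phi_1$ peaks at $\epsilon_i\approx0.0041$. This is inside the range $\epsilon_i<(1-\beta)/(8\beta)\approx0.0066$ in which CKLIW prove that their power series converges. Raising both rates from $0.01$ to $0.1$ multiplies $\Phi_1$ by
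\[
11\Big(\frac{0.81}{0.9801}\Big)^{8}\Big(\frac{0.068905}{0.2305}\Big)^{7}\approx5.1\times10^{-4}.
\]
For small $\eta$, a tenfold increase in distortion therefore removes more than $99.9\%$ of the damage.
\end{example}

CKLIW also condition on the initial profile $z$, which gives the damage $c(s,z)+\beta(P_zD_\epsilon)(s)$. A safe change never lowers this quantity. In a ladder as above, started at the bottom with a distorted profile, it equals $\beta D_\epsilon(1)$. So the same increases are safe under either convention. Note also that the noisier channels in Example~\ref{exladder} are garblings of the cleaner ones, and that the value of fixed policies is linear in the belief. The concavity hypothesis in Theorem~3 of CKLIW is therefore not sufficient for followers whose policies are fixed in this way.

\begin{example}[\emph{A Costless Error}]
Let $d=2$. In the initial state, an error on channel~1 costs nothing and leads to an absorbing state without costs. Otherwise the state stays, and an error on channel~2 costs one unit. Then
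\[
D_\epsilon=\frac{\epsilon_2(1-\epsilon_1)}{1-\beta+\beta\epsilon_1},
\]
which decreases strictly in $\epsilon_1$ however small the positive rates are. The weak first-order signs in Proposition~2 of CKLIW hold here. Its monotonicity conclusion needs a further assumption, for example that these signs are strict.
\end{example}

Our negative results do not rely on such ties. If $D_{Q'}(s)<D_Q(s)$, the inequality survives adding a small constant to the cost of every distorted profile and mixing every $P_z$ slightly with the uniform distribution. Hence every unsafe change fails in a game with unique optimal actions and positive transition probabilities.

\subsection{The Impact of Dynamics, Costs and Memory}
\subsubsection{Deterministic Dynamics}
The ladder uses slow random transitions. Without them, the dependence of the threshold on the discount factor becomes a square root. Let $\Theta^k_i(\epsilon)=o_i\,p^k/(1-\beta p)$.

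\begin{theorem}\label{determ}
Let $n\ge3$, and consider the nominal games in which the next state is deterministic whenever all messages are accurate. Let $\epsilon\le\epsilon'$. For $D_{\epsilon'}\ge D_\epsilon$ to hold in all these games, it is sufficient that no $\Theta^n_i$ decreases and necessary that no $\Theta^{n-1}_i$ decreases. On every balanced path, the threshold of this class lies between $m_n/2$ and $3m_n$, where
\[
m_n=\min\Big\{\frac1n,\ \sqrt{\frac{1-\beta}{n}}\Big\}.
\]
\end{theorem}

\subsubsection{Errors of Comparable Cost}
A nominal game has \emph{cost ratio at most} $\Gamma$ if, for some $\underline c>0$, we have $\underline c\le c(s,e)\le\Gamma\underline c$ for all $s$ and all $e\ne0$. This assumption gives guarantees that do not depend on the number of states.

\begin{theorem}\label{gap}
Let $\Gamma>1$.
\begin{enumerate}[(i)]
\item Let $d\ge2$ and $0<\bar\epsilon<1$. The damage is nondecreasing in each $\epsilon_i$ on $[0,\bar\epsilon]^d$, in every nominal game with cost ratio at most $\Gamma$, if and only if
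\[
1-(1-\bar\epsilon)^{d-1}\le\frac{1-\beta}{\Gamma-\beta}.
\]
For two channels this reads $\bar\epsilon\le(1-\beta)/(\Gamma-\beta)$.
\item Fix a balanced path. Let $\theta(\Gamma)$ be the threshold of the nominal games with cost ratio at most $\Gamma$ and any number of states. Then
\[
\theta(\Gamma)\ge\frac{1-\beta}{1-\beta+\ln\Gamma}
\qquad\text{and}\qquad
\lim_{\Gamma\to\infty}\theta(\Gamma)\ln\Gamma=\ln\frac1\beta .
\]
\end{enumerate}
\end{theorem}

For fixed $\beta$ and large $\Gamma$, changes to a single channel are thus reliable up to rates of order $1/\Gamma$. Balanced changes are reliable up to rates of order $1/\ln\Gamma$.

\subsubsection{Finite-Memory Policies}
Now keep assumptions (i) and (ii), but let the followers use fixed finite-memory policies, possibly randomized. As in CKLIW, a follower with memory $\tau$ acts on his last $\tau$ observations and his own last $\tau$ actions. A \emph{configuration} consists of the current state and everything the followers retain from earlier epochs. Let $N$ be the number of configurations. We assume only that, from the given initial configuration, the followers earn $v^*$ when all messages are accurate. They need not act optimally after an error.

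\begin{theorem}\label{memory}\leavevmode
\begin{enumerate}[(i)]
\item If $\epsilon,\epsilon'$ pass the test of Theorem~\ref{order} with $N+1$ in place of $n$, then the damage from the initial configuration does not decrease. In particular, it is nondecreasing along balanced paths while $|\epsilon|\le(1-\beta)/(N+1-\beta)$.
\item There is one game with eight states and two channels in which the following holds. For every $\tau\ge1$, some policies of memory $\tau$ and some initial configuration satisfy the assumption above, and their damage decreases strictly in both rates wherever $p<1-2^{-\tau}$.
\end{enumerate}
\end{theorem}

Zero-memory policies have $N=n$. By Corollary~\ref{threshold}, the number $N+1$ in part (i) therefore cannot be lowered by more than one.

\section{Discussion}\label{discussion}
A leader who knows only that the game is nominal should spread distortion over all channels and all states, and has no guarantee once \eqref{crit} fails. With allies the same results are read in reverse. An improvement from $\epsilon'$ to $\epsilon$ is certain not to hurt exactly when the change from $\epsilon$ to $\epsilon'$ is safe.

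Two limits of the analysis should be kept in mind. First, the followers' policies are optimal at zero distortion, and we do not claim that they remain optimal at positive rates. Second, Theorem~\ref{ratio} concerns ratios, and the absolute damage in a slow ladder is small. Small absolute reversals are unavoidable at low rates. If all costs are at most $\bar c$, then \eqref{balanced} in the Appendix shows that the slope of the damage along a balanced path is at least $-\bar c\,|\epsilon|^2\beta^{\lfloor1/|\epsilon|\rfloor}/(1-\beta)^2$. For fixed $\beta$, this bound tends to zero faster than every power of $|\epsilon|$.

\subsection{When One Channel Dominates}
CKLIW recommend modulating first the channel with the larger marginal effect. For nominal games with allies, the proof of their Theorem~4 ranks the channels by establishing
\begin{equation}\label{dom}
c(s,(1,0))\ge c(s,(0,1))\quad\text{for all }s .
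\end{equation}
This extra knowledge restores a guarantee for changes to one channel, and its range can be found exactly.

\begin{corollary}\label{dominant}
Let $d=2$, $0<\epsilon_1<\epsilon_1'<1$ and $0<\epsilon_2<1$. Raising $\epsilon_1$ to $\epsilon_1'$ lowers the damage in no nominal game satisfying \eqref{dom} if and only if $\Xi(\epsilon_1')\ge\Xi(\epsilon_1)$, where
\[
\Xi(u)=(u+\epsilon_2-2u\epsilon_2)\Big(\frac{1-u}{1-\beta+\beta u}\Big)^{n-1}.
\]
\end{corollary}

We have $\Xi'(0)/\Xi(0)=(1-2\epsilon_2)/\epsilon_2-(n-1)/(1-\beta)$. So the first increments on a nearly clean dominant channel have the expected effect if $\epsilon_2<(1-\beta)/(n+1-2\beta)$, and can backfire if $\epsilon_2$ exceeds this number.

\section{Conclusions and Future Research Directions}\label{conclusion}
For nominal games we have characterized the changes in communication that always have the intuitive effect. With independent channels, the test consists of one explicit function per channel, and the total error rate that it tolerates is about $(1-\beta)/n$. The hypotheses of the benchmark of CKLIW support no larger range.

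Theorem~\ref{determ} and Theorem~\ref{memory}(i) each leave a gap of one state. We also do not know the exact threshold on balanced paths when the number of states and the cost ratio are both bounded. A further direction is to allow errors that are correlated over time, as in intermittent jamming.

\section*{Appendix A: Technical Appendices}

\begin{proof}[PROOF OF LEMMA \ref{real}]
Let $r_Q(s)=\sum_zQ(z|s)r^F(s,\delta(s,z))$. Then $v^F_Q=r_Q+\beta P_Qv^F_Q$. The definition of $c$ gives $v^*=C_Q+r_Q+\beta P_Qv^*$. Subtracting yields \eqref{eqD}.

For the converse, let each follower's action be the list of messages he receives, so that $\delta(s,z)=z$. Set $P(\cdot|s,z)=P_z(s,\cdot)$ and $r^F=-c$. Rewards are nonpositive and the action $z^*(s)$ earns zero. Hence $v^*=0$, the game is nominal, and its cost function is $c$.
\end{proof}

The next lemma holds for any finite family of stochastic matrices $P_z$.

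\begin{lemma}\label{row}
Fix states $j$ and $s$. Take two communication matrices that agree outside row $s$ and whose rows at $s$ are $Q(\cdot|s)$ and $Q'(\cdot|s)$. Let $h(x)$ and $h'(x)$ be the corresponding expected discounted numbers of visits to $j$ from $x$. Then:
\begin{enumerate}[(a)]
\item if $s\ne j$, then $h'\ge\mu_s\nu_sh$;
\item if $s=j$, then $h'\ge\nu_sh$;
\item if $s\ne j$ and $s$ minimizes $h'$, then $h'\ge\mu_sh$.
\end{enumerate}
\end{lemma}

\begin{proof}[PROOF OF LEMMA \ref{row}]
Let $T\ge0$ be the hitting time of $s$. Put
\[
\pi(x)=E_x[\beta^T],\qquad u(x)=E_x\sum_{t<T}\beta^t\,\mathbf 1\{s(t)=j\}.
\]
Neither function depends on row $s$. We have $h=u+h(s)\pi$ and $h'=u+h'(s)\pi$. Since $u\ge0$ and all three factors are at most one, it suffices to prove each inequality at $x=s$.

Write $Q(z)=Q(z|s)$, $Q'(z)=Q'(z|s)$, $u_z=(P_zu)(s)\ge0$ and $\pi_z=(P_z\pi)(s)\in[0,1]$. Conditioning on the first step gives
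\begin{equation}\label{first}
h(s)=\frac{\mathbf 1\{s=j\}+\beta\sum_zQ(z)u_z}{1-\beta\sum_zQ(z)\pi_z},
\end{equation}
and likewise for $h'(s)$ with $Q'$. The denominators satisfy
\[
1-\beta\sum_zQ(z)\pi_z\ \ge\ \nu_s\Big(1-\beta\sum_zQ'(z)\pi_z\Big).
\]
Indeed, this inequality is affine in $(\pi_z)\in[0,1]^Z$, and it holds at the vertices by the definition of $\nu_s$. If $s\ne j$, the numerator is multiplied by at least $\mu_s$, which proves (a). If $s=j$, then $u=0$ and both numerators equal one, which proves (b).

For (c), put $\Delta_z=(P_zh')(s)-h'(s)=u_z-(1-\pi_z)h'(s)$. These numbers are nonnegative because $s$ minimizes $h'$. Hence
\[
(1-\beta)h'(s)=\beta\sum_zQ'(z)\Delta_z\ge\mu_s\beta\sum_zQ(z)\Delta_z .
\]
Rearranging,
\[
h'(s)\Big[1-\beta+\mu_s\beta\sum_zQ(z)(1-\pi_z)\Big]\ge\mu_s\beta\sum_zQ(z)u_z .
\]
Since $\mu_s\le1$, the bracket is at most the denominator in \eqref{first}. Therefore $h'(s)\ge\mu_sh(s)$.
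\end{proof}

We now define the general ladder. Number the states $1,\dots,n$. Choose profiles $z_1,\dots,z_{n-1}$, sets $B_1,\dots,B_n\subseteq Z$, and $\eta\in(0,1)$. In state $k<n$, the profile $z_k$ moves the game to $k+1$ with probability $\eta$. Whenever this move is not made, the game stays at $k$ if the profile is in $B_k$ and goes to state~1 otherwise. Costs vanish outside state $n$ and on accurate profiles. By Lemma~\ref{real}, this is a nominal game.

\begin{lemma}\label{ladder}
In a ladder, for every communication matrix $Q$,
\[
\lim_{\eta\to0}\frac{(1-\beta)D_Q(1)}{(\beta\eta)^{n-1}}
=C_Q(n)\,\frac{\prod_{k=1}^{n-1}Q(z_k|k)}{\prod_{k=2}^{n}\big(1-\beta Q(B_k|k)\big)} .
\]
\end{lemma}

\begin{proof}[PROOF OF LEMMA \ref{ladder}]
Let $y_k$ be the expected discounted number of visits to $k$ from state~1. A state $k\ge2$ is entered only from $k-1$ or from itself. Hence
\[
y_k\big(1-\beta Q(B_k|k)+O(\eta)\big)=\beta\eta\,Q(z_{k-1}|k-1)\,y_{k-1}.
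\]
Since $\sum_ky_k=1/(1-\beta)$, we get $y_k=O(\eta)$ for $k\ge2$, and so $y_1\to1/(1-\beta)$. Now iterate the recursion and use $D_Q(1)=y_nC_Q(n)$.
\end{proof}

\begin{proof}[PROOF OF THEOREM \ref{ratio}]
Let $G_Q=(I-\beta P_Q)^{-1}$. By \eqref{eqD}, $D_Q=\sum_jC_Q(j)G_Q(\cdot,j)$. Accurate profiles cost nothing, so $C_{Q'}(j)\ge\lambda_jC_Q(j)$.

Fix $j$. The function $G_{Q'}(\cdot,j)$ is largest at $j$, because $G_{Q'}(x,j)$ is $G_{Q'}(j,j)$ times a discounted hitting probability. As $n\ge2$, it has a minimizer $m\ne j$. Replace the rows of $Q$ by those of $Q'$ one at a time, with row $m$ last. Apply Lemma~\ref{row}(b) to row $j$, part (c) to row $m$, and part (a) to the other rows. This gives
\begin{equation}\label{green}
G_{Q'}(\cdot,j)\ \ge\ \Big(\prod_{s\ne j}\mu_s\prod_{s\ne m}\nu_s\Big)\,G_Q(\cdot,j).
\end{equation}
Multiplying by the cost inequality and summing over $j$ gives $D_{Q'}\ge\rho D_Q$.

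For sharpness, let $(j,m)$ attain the minimum in $\rho$, and number the states so that $m=1$ and $j=n$. Let $z_k$ attain $\mu_k$ and let $B_k$ attain $\nu_k$. In state $n$, give cost one to a profile attaining $\lambda_n$ and cost zero to all others. The limit in Lemma~\ref{ladder} is positive for $Q$. Dividing the limit for $Q'$ by it shows that $D_{Q'}(1)/D_Q(1)\to\rho$.
\end{proof}

\begin{lemma}\label{set}
Let $B\subseteq Z$ and $\nu=(1-\beta Q(B|s))/(1-\beta Q'(B|s))$. Suppose that $\nu Q'(z|s)-Q(z|s)$ is nonpositive on $B$ and nonnegative outside $B$. Then $\nu_s=\nu$.
\end{lemma}

\begin{proof}[PROOF OF LEMMA \ref{set}]
For $A\subseteq Z$,
\[
1-\beta Q(A|s)-\nu\big(1-\beta Q'(A|s)\big)=1-\nu+\beta\sum_{z\in A}\big(\nu Q'(z|s)-Q(z|s)\big).
\]
The right side is smallest at $A=B$, where the left side is zero.
\end{proof}

\begin{proof}[PROOF OF THEOREM \ref{order}]
The two matrices have the same support, and $Q'(z|s)/Q(z|s)=w'_e/w_e$ when $z$ has pattern $e$. So $\lambda_s=\lambda$ and $\mu_s=\mu$ do not depend on $s$. If the change is safe, then $\lambda\ge\rho\ge1$. Thus $w'_e\ge w_e$ for all $e\ne0$, and summing over the patterns with $e_i=1$ gives $\epsilon'_i\ge\epsilon_i$.

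We may therefore assume $\epsilon\le\epsilon'$. Then
\begin{equation}\label{factors}
\mu=\frac{p'}{p},\qquad \lambda=\frac{p'}p\,\min_i\frac{o_i'}{o_i};
\qquad\text{put}\quad \nu=\frac{1-\beta p}{1-\beta p'}\le1 .
\end{equation}
With this notation, $\lambda(\mu\nu)^{n-1}=\min_i\Phi_i(\epsilon')/\Phi_i(\epsilon)$. The choice $B=\{z^*(s)\}$ shows that $\nu_s\le\nu$. Hence $\rho\le\lambda(\mu\nu)^{n-1}$, which proves necessity.

Conversely, suppose $\lambda(\mu\nu)^{n-1}\ge1$. Since $\mu,\nu\le1$ and $n\ge2$, we get $\lambda\nu\ge1$. So $\nu Q'\ge Q$ on distorted profiles, while $\nu p'\le p$. Lemma~\ref{set} with $B=\{z^*(s)\}$ gives $\nu_s=\nu$. Hence $\rho=\lambda(\mu\nu)^{n-1}\ge1$.
\end{proof}

\begin{proof}[PROOF OF COROLLARY \ref{threshold}]
Write $\ln\Phi_i=\ln o_i-H$, where $H=\ln(1/p)+(n-1)\ln(1/p-\beta)$. The function $H$ is strictly increasing in each $\epsilon_i$. On a balanced path, both $1/p=\prod_i(1+o_i)$ and $1/p-\beta$ are nonconstant polynomials in $\exp(t)$ with positive coefficients. Their logarithms are therefore strictly convex in $t$, with derivatives $|\epsilon|$ and $|\epsilon|/(1-\beta p)$. Hence
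\[
\frac{dH}{dt}=\Psi(\epsilon):=|\epsilon|\,\frac{n-\beta p}{1-\beta p}
\]
increases strictly from $0$ to $nd$, and $\frac{d}{dt}\ln\Phi_i=1-\Psi$.

So every $\Phi_i$ increases up to the unique point where $\Psi=1$ and decreases strictly after it. By Theorem~\ref{order}, this point gives the threshold, and \eqref{crit} is sufficient in (i).

For necessity in (i), let a change to $\epsilon'\ne\epsilon$ be safe, and put $t=\min_i\ln(o_i'/o_i)$. Theorem~\ref{order} gives $\epsilon'\ge\epsilon$ and $t\ge H(\epsilon')-H(\epsilon)>0$. So every rate rises strictly. The balanced path with $\epsilon(0)=\epsilon$ has $\epsilon(t)\le\epsilon'$. By monotonicity and strict convexity, $t\ge H(\epsilon(t))-H(\epsilon)>t\,\Psi(\epsilon)$. Thus $\Psi(\epsilon)<1$, which is \eqref{crit}.

Finally, let $\Psi(\epsilon)=1$. The lower bound in (ii) holds because $(1-y)/(n-y)$ decreases in $y$ and $\beta p<\beta$. The upper bound follows from $(n-1)|\epsilon|<1-\beta p\le1-\beta+\beta|\epsilon|$.
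\end{proof}

\begin{proof}[PROOF OF THEOREM \ref{determ}]
\emph{Step 1: Sufficiency.} Let $P_0$ be the transition matrix for the accurate pattern. Put
\[
R=(I-\beta pP_0)^{-1},\qquad W=\sum_{e\ne0}w_eP_e,\qquad C=\sum_{e\ne0}w_e\,c(\cdot,e).
\]
The rows of $\beta RW$ sum to $\beta(1-p)/(1-\beta p)<1$. So \eqref{eqD} gives $D_\epsilon=\sum_{K\ge0}(\beta RW)^KRC$. It is enough to show that no entry of $w_eR$ decreases, for $e\ne0$.

Let $y=\beta p$. Since $P_0$ is deterministic, each nonzero entry of $R$ equals $y^\ell$ or $y^\ell/(1-y^k)$. Here $\ell\le n-1$ is a first arrival time and $k$ is a cycle length. As $y'\le y$, we have $(1-y^k)/(1-y'^k)\ge(1-y)/(1-y')$. In the notation of \eqref{factors}, each entry of $w_eR$ is therefore multiplied by at least $\lambda\mu^{n-1}\nu=\min_i\Theta_i^n(\epsilon')/\Theta_i^n(\epsilon)$.

\emph{Step 2: Necessity.} Let accurate messages move the state along $1\to2\to\dots\to n-1$ and then keep it at $n-1$. Let every error lead to the absorbing state $n$. The only cost is one unit, for a lone error on channel $i$ in state $n-1$. Then
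\[
D_\epsilon(1)=\frac{(\beta p)^{n-2}\,o_ip}{1-\beta p}=\beta^{n-2}\,\Theta_i^{n-1}(\epsilon).
\]

\emph{Step 3: The threshold.} Let $k\ge2$. As in the proof of Corollary~\ref{threshold}, $\ln\Theta^k_i$ is strictly concave on a balanced path, with derivative $1-|\epsilon|\big(k-1+1/(1-\beta p)\big)$. Let $a=a_k$ be the value of $|\epsilon|$ where this derivative vanishes. By Steps 1 and 2, the threshold lies between $a_n$ and $a_{n-1}$.

Clearly $a\le1/k\le1/2$. With $q=1-p$, the equation for $a$ becomes
\[
(1-\beta)\,p\,\big(1-(k-1)a\big)=(a-q)+(k-1)aq .
\]
We have $a-a^2/2\le q\le a$. So the left side lies between $(1-\beta)(1-ka)$ and $1-\beta$, and the right side lies between $\frac38ka^2$ and $ka^2$. It follows that $a\le2\sqrt{(1-\beta)/k}$. It also follows that either $a\ge1/(2k)$ or $a^2\ge(1-\beta)/(2k)$. Hence $m_k/2\le a_k\le2m_k$. Finally, $m_{n-1}\le\frac32m_n$ for $n\ge3$.
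\end{proof}

\begin{proof}[PROOF OF THEOREM \ref{gap}]
\emph{Step 1: A bound on derivatives.} Suppose $0\le\underline c\le c(s,e)\le\bar c$ for all $s$ and all $e\ne0$. Let $e^1,e^2,\dots$ be independent patterns with law $w$. Expanding \eqref{eqD} gives
\[
D_\epsilon(s)=\sum_{T\ge1}\beta^{T-1}E[X_T],\qquad X_T=\big(P_{e^1}\cdots P_{e^{T-1}}\,c(\cdot,e^T)\big)(s).
\]
Here $X_T=0$ if $e^T=0$, and $X_T\in[\underline c,\bar c]$ otherwise.

Let a dot denote the derivative along a smooth curve in $(0,1)^d$. Let $U_T$ be the derivative of $\ln(w_{e^1}\cdots w_{e^T})$ and let $U_T^-=\max\{-U_T,0\}$. Since $|U_T|=O(T)$ locally uniformly, we may differentiate term by term, and the derivative of $E[X_T]$ is $E[U_TX_T]$. Split off $\underline c\,\mathbf 1\{e^T\ne0\}$ from $X_T$; its expectation is $\underline c(1-p)$. We obtain
\begin{equation}\label{score}
\dot D\ \ge\ -\frac{\underline c\,\dot p}{1-\beta}-(\bar c-\underline c)\sum_{T\ge1}\beta^{T-1}E\big[U_T^-\,\mathbf 1\{e^T\ne0\}\big].
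\end{equation}

\emph{Step 2: Part (i).} Scale the costs so that $\underline c=1$ and $\bar c=\Gamma$. Put $b=(1-\beta)/(\Gamma-\beta)$. By symmetry, it suffices to differentiate in $\epsilon_1$. Let $q=1-\prod_{i\ne1}(1-\epsilon_i)$, so that $-\dot p=1-q$. The stated condition gives $q\le b$ and $\epsilon_1\le b$.

Let $K$ be the number of errors on channel~1 in $e^1,\dots,e^T$. Then
\[
U_T=\frac{K-T\epsilon_1}{\epsilon_1(1-\epsilon_1)},\qquad
\Pr(e^T\ne0\mid K)=q+(1-q)\frac KT\le b+(1-b)\frac KT .
\]
If $U_T<0$, put $y=K/(T\epsilon_1)\in[0,1)$. Then $K/T\le by$, and so
\[
U_T^-\Pr(e^T\ne0\mid K)\le\frac{bT\,(1-y)\big(1+(1-b)y\big)}{1-\epsilon_1}
\le\frac{bT(1-by)}{1-\epsilon_1}\le\frac{b\,(T-K)}{1-\epsilon_1}.
\]
The final bound also holds when $U_T\ge0$, and its expectation is $bT$. By \eqref{score},
\[
\frac{\partial D}{\partial\epsilon_1}\ge\frac{1-b}{1-\beta}-\frac{(\Gamma-1)\,b}{(1-\beta)^2}=0 .
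\]
Monotonicity extends to the boundary of the cube by continuity.

For the converse, make every state except state~1 absorbing. State~1 is left exactly when channel~1 errs. Every distorted pattern costs~1, except that in state~1 those without an error on channel~1 cost $\Gamma$. Then
\[
D_\epsilon(1)=\frac{1-p}{1-\beta}+\frac{(\Gamma-1)\,q\,(1-\epsilon_1)}{1-\beta(1-\epsilon_1)} .
\]
At $\epsilon_1=0$ its derivative in $\epsilon_1$ is $(1-q)/(1-\beta)-(\Gamma-1)q/(1-\beta)^2$. This is negative when $q>b$, and the cube contains such a point if the stated condition fails.

\emph{Step 3: Lower bounds in (ii).} On a balanced path, $-\dot p=p|\epsilon|\ge|\epsilon|(1-|\epsilon|)$. Also, $U_T$ is the total number of errors in $e^1,\dots,e^T$ minus $T|\epsilon|$. Let $k=\lfloor1/|\epsilon|\rfloor$. The event $e^T\ne0$ has probability at most $|\epsilon|$. On it,
\[
U_T^-\le\max\{T|\epsilon|-1,0\}\le|\epsilon|\max\{T-k,0\}.
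\]
Since $\sum_{T>k}\beta^{T-1}(T-k)=\beta^k/(1-\beta)^2$, inequality \eqref{score} gives
\begin{equation}\label{balanced}
\dot D\ \ge\ \frac{\underline c\,|\epsilon|(1-|\epsilon|)}{1-\beta}-\frac{(\bar c-\underline c)\,|\epsilon|^2\beta^{k}}{(1-\beta)^2}.
\end{equation}
Take $\underline c=1$ and $\bar c=\Gamma$, and let $y=1/|\epsilon|-1\le k$. Then $\dot D\ge0$ whenever
\[
(\Gamma-1)\beta^y\le(1-\beta)y .
\]
This holds if $(1-\beta)y\ge\ln\Gamma$, because then $\beta^y\le1/\Gamma$, and $1-1/\Gamma\le\ln\Gamma$. That is the first claim. It also holds if $y\ge\max\{\ln\Gamma/\ln(1/\beta),\,1/(1-\beta)\}$. Hence $\liminf\theta(\Gamma)\ln\Gamma\ge\ln(1/\beta)$.

\emph{Step 4: Upper bound in (ii).} Let accurate messages move the state along $1\to\dots\to T$ and then to an absorbing state. Let every error lead to that absorbing state. All distorted patterns cost~1, except in state $T$, where they cost $\Gamma$. With $q=1-p$,
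\[
D_\epsilon(1)=\frac{q}{1-\beta}+(\Gamma-1)\beta^{T-1}q(1-q)^{T-1}.
\]
Its derivative in $q$ is
\[
\frac1{1-\beta}-(\Gamma-1)\beta^{T-1}(1-q)^{T-2}(Tq-1).
\]
Fix $\gamma\in(0,1)$. Take $T=\lfloor(1-\gamma)\ln\Gamma/\ln(1/\beta)\rfloor$ and the point of the path where $q=(1+\gamma)/T$. As $\Gamma\to\infty$, we have $(\Gamma-1)\beta^{T-1}\to\infty$ and $(1-q)^{T-2}\to\exp(-1-\gamma)$. So the derivative is eventually negative. At that point $|\epsilon|\le-\ln p=(1+o(1))q$. Hence $\limsup\theta(\Gamma)\ln\Gamma\le\frac{1+\gamma}{1-\gamma}\ln(1/\beta)$. Let $\gamma\to0$.
\end{proof}

\begin{proof}[PROOF OF THEOREM \ref{memory}]
(i) The configurations form a Markov chain with transition matrix $\sum_ew_eP_e$, where $P_e$ now acts on configurations. Let $c(x,e)\ge0$ be the expectation of $v^*(s)-r^F(s,a)-\beta\sum_{s'}P(s'|s,a)v^*(s')$, given the configuration $x$ and the pattern $e$. The derivation of \eqref{eqD} is unchanged.

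For a map $f$ from configurations to patterns, let $P_f$ have rows $P_{f(x)}(x,\cdot)$. Put $w_f=\prod_xw_{f(x)}$ and $\Delta_f=\det(I-\beta P_f)>0$. Let $D_f\ge0$ be the damage from the initial configuration $x_0$ when the pattern at each $x$ is always $f(x)$. We apply Cramer's rule and expand both determinants by multilinearity in the rows, a device also used by Attia and Oliu-Barton (2019). This gives
\[
D_\epsilon(x_0)=\frac{\sum_fw_f\,\Delta_f\,D_f}{\det\big(I-\beta\sum_ew_eP_e\big)} .
\]
By assumption, $D_f=0$ for $f\equiv0$. Every other $f$ has $w'_f\ge\lambda\mu^{N-1}w_f$, in the notation of \eqref{factors}. So the numerator is multiplied by at least $\lambda\mu^{N-1}$.

The test with $N+1$ states says that $\lambda(\mu\nu)^N\ge1$. As in the proof of Theorem~\ref{order}, this implies $\nu_x=\nu$ for every $x$, with patterns in the role of profiles. Change the rows of the denominator one at a time. When row $x$ changes, the principal minor that omits $x$ is unchanged. The ratio of this minor to the determinant is the discounted number of visits to $x$ from $x$. By Lemma~\ref{row}(b), that ratio is multiplied by at least $\nu$. So each step multiplies the determinant by at most $1/\nu$. Altogether,
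\[
D_{\epsilon'}(x_0)\ge\lambda\mu^{N-1}\nu^N D_\epsilon(x_0)\ge D_\epsilon(x_0).
\]
The claim about balanced paths follows from the proof of Corollary~\ref{threshold} with $N+1$ in place of $n$.

(ii) Let $s^L\in\{0,1\}^2$ be constant in time and let $s^F\in\{\text{on},\text{off}\}$, starting from ``on''. Each follower reports a value for the component of $s^L$ that he does not see. Follower~1 also chooses a counter bit, which affects nothing, and a stake bit. In state ``on'', a wrong report by either follower moves the game permanently to ``off''. The followers then lose one unit if the stake bit is~1. All other rewards are zero, so $v^*=0$.

Let both followers report their messages. This earns $v^*$ under accurate communication. Let $T=2^\tau$, and take a binary sequence of period $T$ in which each word of length $\tau$ occurs once per period (de Bruijn 1946). Follower~1 plays this sequence as his counter bits, starting from a matching initial history. His last $\tau$ actions then determine the epoch $t$ modulo $T$. He stakes exactly when $t\equiv T-1\pmod T$. The damage is
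\[
\sum_{k\ge1}\beta^{kT-1}\,p^{kT-1}(1-p).
\]
Every term increases strictly in $p$ on $(0,1-1/T)$, and $p$ decreases strictly in each error rate.
\end{proof}

\begin{proof}[PROOF OF COROLLARY \ref{dominant}]
The ratio $Q'/Q$ equals $\epsilon_1'/\epsilon_1$ when channel~1 errs, and $\mu=(1-\epsilon_1')/(1-\epsilon_1)$ otherwise. Let $B$ be the set of profiles that are accurate on channel~1, and let $\nu=(1-\beta+\beta\epsilon_1)/(1-\beta+\beta\epsilon_1')$. Since $\epsilon_1/\epsilon_1'\le\nu\le1$, Lemma~\ref{set} gives $\nu_s=\nu$. Also $\mu_s=\mu$.

Writing $c_e=c(j,e)$, we have
\[
C_Q(j)=w_{10}(c_{10}-c_{01})+(w_{10}+w_{01})\,c_{01}+w_{11}c_{11}.
\]
All three terms are nonnegative by \eqref{dom}. The first and third are multiplied by $\epsilon_1'/\epsilon_1$. The second is multiplied by the smaller number $\tilde\lambda=(w'_{10}+w'_{01})/(w_{10}+w_{01})$. Together with \eqref{green}, this gives
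\[
D_{Q'}\ge\tilde\lambda\,(\mu\nu)^{n-1}D_Q=\frac{\Xi(\epsilon_1')}{\Xi(\epsilon_1)}\,D_Q .
\]

For sharpness, take the ladder in which $z_k$ is the accurate profile and $B_k$ is the set of profiles accurate on channel~1. In state $n$, give cost one to the profiles with exactly one error and zero to the others. This game satisfies \eqref{dom}. By Lemma~\ref{ladder}, its ratio of damages tends to $\Xi(\epsilon_1')/\Xi(\epsilon_1)$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Anderson, R. A., G. Mont\'ufar. 2026. The value function semi-algebraic set in partially observable Markov decision processes. arXiv:2606.03048.

Attia, L., M. Oliu-Barton. 2019. A formula for the value of a stochastic game. \emph{Proc. Natl. Acad. Sci. USA} 116.

Blackwell, D. 1953. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.} 24.

Chang, Y., M. F. Keblis, R. Li, E. Iakovou, C. C. White III. 2019. The value of misinformation and disinformation. arXiv:1901.01464. Result numbers refer to this version.

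Dadashi, R., A. A. Ta\"iga, N. Le Roux, D. Schuurmans, M. G. Bellemare. 2019. The value function polytope in reinforcement learning. \emph{Proc. ICML}.

de Bruijn, N. G. 1946. A combinatorial problem. \emph{Proc. Kon. Ned. Akad. Wetensch.} 49.

Kakade, S., J. Langford. 2002. Approximately optimal approximate reinforcement learning. \emph{Proc. ICML}.

Lobel, S., R. Parr. 2024. An optimal tightness bound for the simulation lemma. arXiv:2406.16249.

McKeithan, T. W. 1995. Kinetic proofreading in T-cell receptor signal transduction. \emph{Proc. Natl. Acad. Sci. USA} 92.

O'Cinneide, C. A. 1993. Entrywise perturbation theory and error analysis for Markov chains. \emph{Numer. Math.} 65.

Ortiz, O. L., A. L. Erera, C. C. White III. 2013. State observation accuracy and finite-memory policy performance. \emph{Oper. Res. Lett.} 41.

Owen, J. A., J. M. Horowitz. 2023. Size limits the sensitivity of kinetic schemes. \emph{Nature Commun.} 14.

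Solan, E. 2003. Continuity of the value of competitive Markov decision processes. \emph{J. Theoret. Probab.} 16.

Thiede, E., B. Van Koten, J. Weare. 2015. Sharp entrywise perturbation bounds for Markov chains. \emph{SIAM J. Matrix Anal. Appl.} 36.

White, C. C., D. P. Harrington. 1980. Application of Jensen's inequality to adaptive suboptimal design. \emph{J. Optim. Theory Appl.} 32.
\par\endgroup

\end{document}
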